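# EXACT INTEGRAL TESTS FOR THE WEIGHTED STOCHASTIC ERROR OF CONDITIONAL EMPIRICAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $m_n$ be the conditional empirical distribution function of a real response, built from a product kernel and power bandwidths with $na_n^d\asymp n^\theta$, $0<\theta<1$. Let $\bar m_n$ be its population version. Among increasing weights $q$ with $q(t)/t$ nonincreasing, we ask for which ones $\sup|m_n-\bar m_n|/q(\bar m_n)\to0$ almost surely, at almost every point, for every distribution. If the kernel factor vanishes to order $\gamma\ge0$ at the ends of its support, the exact condition is $\int_0^1q^{-1-1/(\theta+\gamma)}dt<\infty$. For the Gaussian kernel it is $\int_0^1\ln(1/t)\,dt/q(t)<\infty$, and this remains necessary for every symmetric unimodal factor with bounded support. In none of these cases does the classical test $\int_0^1dt/q<\infty$ suffice.

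*AMS subject classifications.* Primary 60F15, 62G05; secondary 62G30.

*Key words and phrases.* Conditional empirical distribution function, weighted Glivenko–Cantelli theorem, integral test, distribution-free lower bounds.

## 0. Introduction and main results

We study how heavily the lower tail of a conditional empirical distribution function may be weighted before almost sure convergence breaks down. Let $\xi=(\mathbf X,Y),\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$. Throughout,

$$K(\mathbf u)=k(u_1)\cdots k(u_d),\qquad a_n=an^{-\beta},\qquad \theta=1-d\beta, \tag{1}$$

where $a>0$ and $0<\beta<1/d$. The Borel function $k\ge0$ is bounded, integrable, and bounded away from zero near the origin. For fixed $\mathbf x$ put $K_n(\mathbf z)=K((\mathbf x-\mathbf z)/a_n)$, $g_n=\mathbb EK_n(\mathbf X)$ and, with $0/0=0$,

$$m_n(y)=\frac{\sum_{i\le n}1_{\{Y_i\le y\}}K_n(\mathbf X_i)}{\sum_{i\le n}K_n(\mathbf X_i)},\qquad \bar m_n(y)=\frac{\mathbb E[1_{\{Y\le y\}}K_n(\mathbf X)]}{g_n}.$$

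Thus $m_n$ estimates $m(y|\mathbf x)=\mathbb P(Y\le y|\mathbf X=\mathbf x)$, and $m_n-\bar m_n$ is its stochastic error. "Almost all $\mathbf x$" refers to the law of $\mathbf X$.

Theorem 2 of Stute (1986) treats the naive kernel and a sup-norm weighted by a fixed nondecreasing function $h(y)>0$. For bandwidths (1), its only assumptions are

$$\mathbb Eh^{-r}(Y)<\infty\quad\text{and}\quad\sum c_n^r<\infty\quad\text{for some } r>1,\qquad c_n=\frac{\ln n}{na_n^d}.$$

The unconditional theory goes further, since there the weight adapts to the distribution. Call $q$ a *weight* if it is a strictly increasing map of $[0,1]$ onto itself and $q(t)/t$ is nonincreasing. For a continuous distribution function $F$ and its empirical version $F_n$, one has $\sup|F_n-F|/q(F)\to0$ almost surely if and only if

$$\int_0^1\frac{dt}{q(t)}<\infty. \tag{2}$$

See Lai (1974) and Wellner (1977). The conditional counterpart of this statistic is

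$$\Delta_n\equiv\Delta_n(q,\mathbf x)=\sup_{y:\ \bar m_n(y)>0}\frac{|m_n(y)-\bar m_n(y)|}{q(\bar m_n(y))}. \tag{3}$$

One cannot use $m(\cdot|\mathbf x)$ here in place of $\bar m_n$. Already for $Y=X+U$, with $X,U$ independent and uniform, the ratio $\bar m_n/q(m(\cdot|x))$ is unbounded for every $n$.

For the naive kernel and continuous $\bar m_n$, given the number of observations in the window, $\Delta_n$ has exactly the law of the classical statistic. Moreover, (2) always gives $\Delta_n\to0$ in probability for almost all $\mathbf x$ (Remark 1). Nevertheless (2) is the wrong test for almost sure convergence, and the right one depends on the shape of the kernel.

Write $\asymp$ when a ratio lies between two positive constants. We consider two families of kernels.

- $k$ has *edges of order* $\gamma\ge0$ if $k(u)\asymp(1-|u|)^\gamma$ for $|u|<1$ and $k(u)=0$ for $|u|>1$, with $k(\pm1)=0$ when $\gamma>0$. The naive, Epanechnikov and biweight kernels have $\gamma=0,1,2$.
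- $k$ is of *exponential type* if $k(u)\asymp\exp(-|u|^\sigma)$ for some $\sigma>0$. This covers the Gaussian, Laplace and logistic kernels.

Changes of scale are absorbed by $a$. We say that *the strong law holds for* $q$ if, for every distribution of $\xi$ and almost all $\mathbf x$, $\Delta_n\to0$ with probability one.

**THEOREM 1.** *Assume* (1) *and let $q$ be a weight.*

(a) *If $k$ has edges of order $\gamma$, the strong law holds for $q$ if and only if*

$$\int_0^1\frac{dt}{q(t)^p}<\infty,\qquad p=1+\frac1{\theta+\gamma}. \tag{4}$$

(b) *If $k$ is of exponential type, it holds if and only if*

$$\int_0^1\frac{\ln(1/t)}{q(t)}\,dt<\infty. \tag{5}$$

(c) *If the relevant integral diverges, then for each $\eta>0$ there is an absolutely continuous law of $\xi$, with $\mathbf X$ uniform on $[0,1]^d$, such that $\limsup\Delta_n=\infty$ with probability one for all $\mathbf x$ outside a set of probability at most $\eta$.*

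For $d=1$ and $\beta=1/5$, the naive, Epanechnikov and biweight kernels give $p=9/4$, $14/9$ and $19/14$. Flatter edges bring $p$ closer to one, but no amount of flatness restores (2).

**THEOREM 2.** *Assume* (1), *with $k$ even, nonincreasing on $[0,\infty)$ and of bounded support. If a weight $q$ violates* (5), *the conclusion of Theorem* 1(c) *holds.*

For example, $q(t)=\frac14t\ln^2(e^2/t)$ satisfies (2) but fails for every kernel in Theorems 1 and 2.

The cause is that the rank $\bar m_n(Y_i)$ of an observation moves with $n$. Shortly before $\xi_i$ leaves the window, nearly all the mass with smaller response may have left already. Its rank is then far below $1/na_n^d$, and only the small kernel value at $\mathbf X_i$ limits its effect. For the upper bounds we handle many sample sizes at once, using that half-lines are nested. For the lower bounds one distribution must be extremal at many scales and at most points simultaneously. We obtain it by superposing periodic combs of short intervals.

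That a single extreme observation decides such laws is known from the unconditional case; see Csáki (1975) and Mason (1981, 1982). For $\gamma=0$ our upper bound is a complete convergence argument of the kind in Baum and Katz (1965). The distribution-free pointwise theory of kernel estimates goes back to Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984). Kozek, Leslie and Schuster (1998) sharpened its strong law for a fixed function of the response. Einmahl and Mason (2005) and Dony and Einmahl (2009) obtained sharp rates, uniformly in the bandwidth, for fixed function classes under density and envelope conditions. These results do not cover the moving, unbounded factor $1/q(\bar m_n)$, and we know of no earlier test for (3).

## 1. Exact rates for power weights

Power weights measure how far Stute's Theorem 2 can be made uniform in $h$. Indeed, for $q(t)=t^{1/r}$, almost surely

$$\Delta_n=\sup_h\ \sup_y\frac{|m_n(y)-\bar m_n(y)|}{h(y)},$$

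where $h$ ranges over the positive nondecreasing functions with $\int h^{-r}d\bar m_n\le1$. Markov's inequality gives $h\ge\bar m_n^{1/r}$, and two-valued functions $h$ come arbitrarily close to equality at any given $y$.

By Theorem 1, for the naive kernel and bandwidths (1), this uniform version holds for all distributions if and only if $\sum c_n^{r-1}<\infty$. Hence for $1/\theta<r\le1+1/\theta$ Stute's condition $\sum c_n^r<\infty$ is met, but uniformity fails. We can also identify the exact rate exponent.

**THEOREM 3.** *Assume* (1) *and let $q(t)=t^{1/r}$, $r>1$. Let $k$ have edges of order $\gamma$, or be of exponential type, in which case put $\gamma=\infty$. Then $n^\kappa\Delta_n\to0$ with probability one, for every distribution and almost all $\mathbf x$, if and only if*

$$\kappa<\kappa^*=\min\Big\{\frac\theta2,\ \frac{\theta(r-1)}r,\ \frac{(\theta+\gamma)(r-1)-1}r\Big\}. \tag{6}$$

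The first two terms are the classical exponents for a sample of size $n^\theta$ [Csáki (1975), James (1975), Mason (1981)]. The third comes from the moving window. For the standardized error, $r=2$, the classical exponent survives exactly when $\gamma\ge1$, so the Epanechnikov kernel is the borderline case. With the naive kernel the standardized error need not even stay bounded.

The effect is not confined to specially constructed distributions.

**THEOREM 4.** *Let $d=1$, $k=1_{[-1,1]}$, $a_n=an^{-\beta}$ with $0<\beta<\frac12$, and $q(t)=t^{1/r}$ with $r>1$. Let $Y=X+U$, where $X,U$ are independent and uniform on $[0,1]$, and fix $0<x<1$. If $r>(2-3\beta)/(1-\beta)$, then $\Delta_n\to0$ almost surely. Otherwise $\limsup\Delta_n=\infty$ almost surely.*

For $\beta=1/5$ the threshold is $r=7/4$, whereas (2) admits every $r>1$.

## 2. Lemmas and proofs

The letters $c,C$ denote positive constants. They do not depend on $n$ or on the indices $i,j,l$, but they may depend on $\mathbf x$ and $\varepsilon$. Lebesgue measure is written $|\cdot|$.

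For every probability measure $\mu$ on $\mathbb R^d$, one has $\liminf_{s\downarrow0}s^{-d}\mu(B(\mathbf x,s))>0$ for $\mu$-almost all $\mathbf x$ [Devroye (1981), proof of Lemma 2.2]. Hence almost every $\mathbf x$ is *regular*, meaning that $ng_n\ge cn^\theta$ for all $n$. Lemmas 5–8 concern a fixed regular $\mathbf x$.

A weight satisfies $q(t)\ge t$ and $q(t/2)\ge q(t)/2$. With $q^{\leftarrow}$ the inverse function, put $\phi(v)=q^{\leftarrow}(v)/v$ for $0<v\le1$ and $\phi(v)=1$ for $v>1$. Then $\phi(q(t))=t/q(t)$, so $\phi$ is nondecreasing and at most one. By Fubini's theorem, for $s\ge1$,

$$\int_0^1\frac{dt}{q^s}=1+s\int_0^1\frac{\phi(v)}{v^s}\,dv,\qquad \int_0^1\frac{\ln(1/q)}{q}\,dt=\int_0^1\phi(v)\ln\frac ev\,\frac{dv}v .$$

The last integral is finite exactly when (5) holds. To see this, use $q(t)\ge t$ and consider separately the sets where $q(t)\ge\sqrt t$ and $q(t)<\sqrt t$. Consequently, for any $b,c>0$,

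$$\begin{aligned}(2)&\iff\textstyle\sum_j\phi(c2^{-bj})<\infty,\\ (4)&\iff\textstyle\sum_j2^j\phi(c2^{-(\theta+\gamma)j})<\infty,\\ (5)&\iff\textstyle\sum_jj\,\phi(c2^{-bj})<\infty.\end{aligned} \tag{7}$$

Fix $\kappa<\theta$; for Theorems 1, 2 and 4 we take $\kappa=0$. The observations that are individually too influential at time $n$ form the set

$$A_n(\varepsilon)=\{(\mathbf z,y):\ n^\kappa K_n(\mathbf z)>\varepsilon\,ng_n\,q(\bar m_n(y))\}.$$

Let $I_j=\{n:2^j\le n<2^{j+1}\}$. With $\sup\emptyset=0$, define

$$\Sigma(\varepsilon)=\sum_{j\ge0}2^j\,\mathbb P\Big(\xi\in\bigcup_{n\in I_j}A_n(\varepsilon)\Big),\qquad T_\varepsilon=\sup\{n:\xi\in A_n(\varepsilon)\},$$

$$\Phi_j(v)=2^{\kappa j}\phi\big(v2^{(\kappa-\theta)j}\big).$$

As in Stute (1986), write $m_n=m_n^*/f_n$, where

$$m_n^*(y)=(ng_n)^{-1}\sum_{i\le n}1_{\{Y_i\le y\}}K_n(\mathbf X_i),\qquad f_n=m_n^*(\infty).$$

We often use that $\{y:\bar m_n(y)\le t\}$ is a lower half-line, possibly empty or all of $\mathbb R$, whose $\bar m_n$-mass is at most $t$.

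**LEMMA 5.** *With probability one, $f_n\to1$ and, for all large $n$,*

$$|m_n(y)-\bar m_n(y)|\le C\sqrt{c_n\bar m_n(y)}\qquad\text{whenever }\bar m_n(y)\ge c_n .$$

**PROOF.** For a fixed half-line $H$, the variable $ng_nm_n^*(H)$ is a sum of independent terms in $[0,\sup K]$ and has mean $ng_n\bar m_n(H)$. By Bernstein's inequality,

$$|m_n^*(H)-\bar m_n(H)|\le C\big(\sqrt{c_n\bar m_n(H)}+c_n\big)$$

except with probability $2n^{-4}$. Apply this to $\emptyset$, to $\mathbb R$, and to the open and closed lower half-lines ending at the $i/n$-quantiles of $\bar m_n$, $1\le i<n$. Every $(-\infty,y]$ lies between two of these sets whose masses differ by at most $1/n=o(c_n)$. By Borel–Cantelli, the bound, with a larger $C$, eventually holds for all $y\le\infty$. In particular $f_n-1=O(\sqrt{c_n})$, and division by $f_n$ finishes the proof. □

The next two lemmas reduce the problem to a single observation.

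**LEMMA 6.** *Suppose that $\Sigma(\varepsilon)<\infty$ for all $\varepsilon>0$ and that one of the following holds:*

(a) *$q(t)\ge ct^{1-\lambda}$ for some $0<\lambda\le\frac12$ with $\kappa<\lambda\theta$;*

(b) *$\kappa=0$, $k$ is of exponential type, and $q$ satisfies* (2).

*Then $n^\kappa\Delta_n\to0$ almost surely.*

**PROOF.** In case (a) choose $0<\theta'<\theta$ with $\kappa<\lambda\theta'$. In case (b) put $\lambda=0$ and $\theta'=\theta/2$. Write $t=\bar m_n(y)$. By Lemma 5, the range $t\ge n^{-\theta'}$ eventually contributes at most

$$Cn^{\kappa-\lambda\theta'}(c_nn^{\theta'})^{1/2}\to0$$

to $n^\kappa\Delta_n$. On the range $t<n^{-\theta'}$ we have $n^\kappa t/q(t)\to0$ uniformly; in case (b) this follows from $t/q(t)\le\int_0^t ds/q(s)$. It remains to bound $n^\kappa m_n^*(y)/q(t)$ on that range.

Put $q_l=q(2^{-l})$, $\tau_l=2^{-l}/q_l$ and $n_l=2^{(l+1)/\theta'}$, and let

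$$Z_{n,l}=\sum_{i\le n}\min\Big\{\varepsilon,\frac{n^\kappa K_n(\mathbf X_i)}{ng_nq_l}\Big\}1_{\{\bar m_n(Y_i)\le2^{-l}\}}.$$

Then $\mathbb EZ_{n,l}\le n^\kappa\tau_l$. Since $\Sigma(\varepsilon)<\infty$, almost surely for all large $n$ none of $\xi_1,\dots,\xi_n$ lies in $A_n(\varepsilon)$. The truncation at $\varepsilon$ is then inactive. If also $2^{-l-1}<t\le2^{-l}$ and $t<n^{-\theta'}$, we get

$$n\le n_l,\qquad n^\kappa m_n^*(y)/q(t)\le2Z_{n,l}.$$

It therefore suffices to find $M$, independent of $\varepsilon$, such that

$$\limsup_{l\to\infty}\ \max_{n\le n_l}Z_{n,l}\le M\varepsilon\quad\text{almost surely}. \tag{8}$$

We use Chernoff's bound for a sum $Z$ of independent variables in $[0,\varepsilon]$:

$$\mathbb P(Z\ge M\varepsilon)\le\Big(\frac{e\,\mathbb EZ}{M\varepsilon}\Big)^M. \tag{9}$$

In case (a), $\mathbb EZ_{n,l}\le C2^{-\delta l}$ for $n\le n_l$, where $\delta=\lambda-\max(\kappa,0)/\theta'>0$. Take $M=1+1/(\delta\theta')$. The bounds (9) are then summable over $n\le n_l$ and $l$, which gives (8).

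In case (b), $\tau_l$ is nonincreasing and summable, so $\tau_l\le C/l$. Also

$$K_n(\mathbf z)\asymp\exp(-Q(\mathbf z)n^{\beta\sigma}),\qquad Q(\mathbf z)=a^{-\sigma}\sum_{\nu=1}^d|x_\nu-z_\nu|^\sigma. \tag{10}$$

Split $\{n\le n_l\}$ into $O(l^2)$ groups, within each of which all ratios are at most $1+1/l$. Choose $b$ with $e^{-bl}n_l2^l\to0$. For any $n,n'$ in one group,

$$K_n\le CK_{n'}+Ce^{-bl}.$$

Indeed, where $Qn^{\beta\sigma}\le bl$ the two exponents in (10) differ by $O(1)$, and elsewhere $K_n\le Ce^{-bl}$. Since $g_n,g_{n'}\ge c/n_l$, it follows that $g_n\asymp g_{n'}$.

Now let $n'$ be the member of the group whose half-line $H=\{\bar m_{n'}\le2^{-l}\}$ is largest. For every $n$ in the group,

$$Z_{n,l}\le Ce^{-bl}n_l2^l+\sum_{i\le2n'}\min\Big\{\varepsilon,\frac{CK_{n'}(\mathbf X_i)}{n'g_{n'}q_l}\Big\}1_{\{Y_i\in H\}}.$$

The last sum has mean at most $C/l$. Apply (9) to it with $M=4$. As $\sum l^2l^{-4}<\infty$, (8) follows. □

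**REMARK 1.** For any kernel in (1), the expectation of the supremum of $m_n^*/q(\bar m_n)$ over $\{0<\bar m_n\le2^{-l}\}$ is at most $2\sum_{i\ge l}\tau_i$. Together with the first paragraph of the proof, this shows that (2) implies $\Delta_n\to0$ in probability.

**LEMMA 7.** *Let $\kappa=0$, or let $q(t)=t^{1/r}$ with $r>1$ and $\kappa\le\theta(r-1)/r$. If $\mathbb ET_\varepsilon=\infty$ for all $\varepsilon\ge1$, then $\limsup n^\kappa\Delta_n=\infty$ almost surely.*

**PROOF.** The events $\{\xi_i\in\bigcup_{n\ge i}A_n(\varepsilon)\}$ are independent, and their probabilities sum to $\mathbb ET_\varepsilon$. So almost surely there are pairs $i\le n$, with $n$ arbitrarily large, such that $\xi_i\in A_n(\varepsilon)$.

For such a pair put $t=\bar m_n(Y_i)$. Almost surely $t>0$, because $K_n(\mathbf X_i)>0$. Also $q(t)\le Cn^{\kappa-\theta}$, with $C$ independent of $\varepsilon\ge1$. Evaluating (3) at $y=Y_i$ gives

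$$n^\kappa\Delta_n\ge\frac{\varepsilon}{f_n}-n^\kappa\frac t{q(t)}\ge\frac\varepsilon{f_n}-n^\kappa\phi(Cn^{\kappa-\theta}).$$

Under either hypothesis the last term is bounded in $n$. Let $\varepsilon\to\infty$ through the integers. □

The following estimate holds whatever the joint distribution is.

**LEMMA 8.** *With $j,l$ ranging over the nonnegative integers,*

$$\Sigma(\varepsilon)\le\begin{cases}C\sum_j2^j\,\Phi_j(C)&\text{for edges of order }0,\\[2pt] C\sum_{j,l}2^{\min(j,l)}\,\Phi_j(C2^{-\gamma l})&\text{for edges of order }\gamma>0,\\[2pt] C\sum_{j,l}\Phi_j(Ce^{-l})&\text{for exponential type.}\end{cases}$$

**PROOF.** Let $J\subset I_j$ and let $S\subset\mathbb R^d$ be a Borel set. Suppose that for each $n\in J$ the number $s_n=\sup_SK_n$ satisfies $0<s_n\le C\inf_SK_n$ and $s_n\le v$. We claim that

$$2^j\,\mathbb P\Big(\mathbf X\in S,\ \xi\in\bigcup_{n\in J}A_n(\varepsilon)\Big)\le C\,\Phi_j(Cv), \tag{11}$$

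however large $J$ is.

Put $u_n=n^\kappa s_n/(\varepsilon ng_n)$. If $\mathbf X\in S$ and $\xi\in A_n(\varepsilon)$, then $Y$ lies in the half-line $H_n=\{\bar m_n\le u_n\phi(u_n)\}$. One of these half-lines contains all the others. For the corresponding $n$,

$$\mathbb P(\mathbf X\in S,\ Y\in H_n)\le\frac C{s_n}\,g_n\,u_n\phi(u_n)\le Cn^{\kappa-1}\phi(Cvn^{\kappa-\theta}).$$

This proves (11).

For $\gamma=0$, apply (11) to each $J=\{n\}$ with $S=\{K_n>0\}$.

For $\gamma>0$ we have $K_n\asymp\Lambda_n^\gamma$, where

$$\Lambda_n(\mathbf z)=\prod_\nu(1-|x_\nu-z_\nu|/a_n)_+,\qquad 0\le\Lambda_n-\Lambda_{n+1}\le d\beta/n<1/n.$$

Given $l$, cut $I_j$ into runs $J$ of $\max(1,2^{j-l-2})$ consecutive integers. There are at most $4\cdot2^{\min(j,l)}$ runs. Let $S$ be the set where $2^{-l-1}<\Lambda_n\le2^{-l}$ for some $n\in J$. On $S$ we have $2^{-l-2}\le\Lambda_n\le2^{-l+1}$ for every $n\in J$, so (11) applies with $v=C2^{-\gamma l}$. Since $\xi\in A_n(\varepsilon)$ forces $\Lambda_n(\mathbf X)>0$, summing over $l$ and the runs gives the bound.

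For exponential type, take $J=I_j$ and $S=\{l\le Q2^{j\beta\sigma}<l+1\}$. By (10), inequality (11) applies with $v=Ce^{-l}$. □

We turn to the lower bounds. In the setting of Theorem 2, rescale so that $k>0$ on $(-1,1)$ and $k=0$ outside $[-1,1]$. For $j\ge1$ define $R_j$, $L_j$, $v_j$ by the following table, and put $\delta_j=R_j/L_j$.

| Case | $R_j$ | $L_j$ | $v_j$ |
|---|---|---|---|
| (i) edges of order $\gamma$ | $a_{2^j}$ | $2^j$ | $2^{-\gamma j}$ |
| (ii) exponential type | $j^{1/\sigma}a_{2^j}$ | $j$ | $e^{-j}$ |
| (iii) $k$ as in Theorem 2 | $a_{2^j}$ | $j$ | $e^{-j}$ |

In each case $R_{j+1}/R_j\to2^{-\beta}$ and $L_j\to\infty$.

**LEMMA 9.** *Let $D>0$. For all large $j$ and all $s\in(R_{j+1},R_j]$ there is an $n\asymp2^j$ such that $k(s/a_n)\ge cv_j$ and*

$$k(s'/a_n)\le Ck(s/a_n)\,(1+|s'-s|/\delta_j)^{-D}\qquad\text{for all }s'\ge s-\delta_j. \tag{12}$$

*The constants do not depend on $s$ or $s'$.*

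**PROOF.** (i) Choose $n$ with $a_{n+2}<s\le a_{n+1}$. Then $1-s/a_n\asymp2^{-j}\asymp\delta_j/a_n$, so $k(s/a_n)\asymp v_j$. The left side of (12) is at most $Cv_j$, and it vanishes for $s'>s+C\delta_j$.

(ii) Take $n=2^j$, so that $cj\le(s/a_n)^\sigma\le j$. For $s-\delta_j\le s'\le s$ the exponent $(s'/a_n)^\sigma$ differs from $(s/a_n)^\sigma$ by $O(1)$. For $s'=s+w\delta_j$ with $w\ge0$, it is larger by at least

$$cj\big((1+w/j)^\sigma-1\big)\ge c\sigma j\ln(1+w/j).$$

The right side increases with $j$. For large $j$ it is therefore at least $D\ln(1+c\sigma w/D)$, which gives (12).

(iii) Choose $u_j\in[0,1]$ with $k(u_j)e^{ju_j}\ge\frac12\sup_{u\ge0}k(u)e^{ju}$. Comparison with $u=0$ and $u=\frac12$ shows that $k(u_j)\ge ce^{-j}$ and, for large $j$, $u_j\ge\frac14$. Let $n$ be the largest integer with $s/a_n\le u_j$. Then $n\asymp2^j$, $u_j-s/a_n\le1/n$ and $k(s/a_n)\ge k(u_j)$. Hence

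$$k(s'/a_n)\le2k(u_j)e^{j(u_j-s'/a_n)}\le Ck(s/a_n)e^{-j(s'-s)/a_n}.$$

Since $j/a_n\asymp1/\delta_j$, (12) follows. □

**LEMMA 10.** *In any of the cases* (i)–(iii), *suppose that*

$$\sum_jL_j\Phi_j(cv_j)=\infty\qquad\text{for every }c>0. \tag{13}$$

*Given $\eta>0$, there is an absolutely continuous law of $\xi$, with $\mathbf X$ uniform on $[0,1]^d$, such that every $\mathbf x\in(0,1)^d$ outside a set of measure at most $\eta$ is regular and satisfies $\mathbb ET_\varepsilon=\infty$ for all $\varepsilon>0$.*

**PROOF.** *Step 1: selection of scales.* By (13), we can let $\eta_j\downarrow0$ so slowly that

$$\pi_j=\min\{1,\ \eta_jL_j\Phi_j(\eta_jv_j)\}$$

has a divergent sum. Call $j$ *steady* if $\pi_i\le2^{\theta|i-j|/2}\pi_j$ for all $i$. Given $i$, any $j$ that maximizes $\pi_j2^{-\theta|i-j|/2}$ is steady by the triangle inequality, and it satisfies $\pi_i\le\pi_j2^{-\theta|i-j|/2}$. Hence the sum of $\pi_j$ over steady $j$ diverges too.

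Let $j_0$ be a large integer. Let $\mathcal J$ consist of the steady $j\ge j_0$ in one residue class modulo $j_0$, chosen so that $\sum_{\mathcal J}\pi_j=\infty$. From now on $i,j\in\mathcal J$.

*Step 2: the distribution.* Put

$$w_j=\pi_j2^{-\theta j}a_{2^j}/L_j,\qquad \rho_j=w_j/\delta_j=\pi_j2^{-\theta j}a_{2^j}/R_j\le2^{-\theta j}.$$

Define the combs

$$G_j=[0,1]\cap\bigcup_{l\ge0}(l\delta_j,\ l\delta_j+w_j),\qquad G=\bigcup_{j\in\mathcal J}G_j .$$

An interval of length $\ell$ meets $G_j$ in measure at most $\rho_j(\ell+\delta_j)$. If the interval lies in $[0,1]$, this measure is at least $\rho_j(\ell-\delta_j)$.

For large $j_0$ we have $\delta_j<1$. Moreover, the table and steadiness give a constant $b>0$ such that, for $i<j$,

$$\frac{\delta_j}{\delta_i}\le2^{-\beta(j-i)/2},\qquad\Big(\frac{\delta_j}{\delta_i}\Big)^b\le\frac{\rho_j}{\rho_i}\le2^{-\theta(j-i)/2}. \tag{14}$$

Let $\mathbf X=(X^1,\dots,X^d)$ be uniform on $[0,1]^d$, and let $U$ be uniform on $[0,1]$ and independent of $\mathbf X$. Put

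$$Y=\begin{cases}X^1+\delta_jU&\text{if }j\text{ is the least index with }X^1\in G_j,\\ 2+U&\text{if }X^1\notin G.\end{cases}$$

Every conditional law is uniform on an interval, so $\xi$ has a density. At each $\mathbf x\in(0,1)^d$ we have $g_n\asymp a_n^d$, so $\mathbf x$ is regular.

*Step 3: the combs rarely interfere.* Let $B_j$ be the set of points of $G_j$ within distance $\sqrt{\delta_i\delta_j}$ of $G_i$ for some $i<j$. As $G_i$ has at most $2/\delta_i$ components,

$$|B_j|\le\rho_j\sum_{i<j}\big(2\rho_i+6\sqrt{\delta_j/\delta_i}\big)\le\eta\rho_j, \tag{15}$$

provided $j_0$ is large enough. We claim that

$$|G\cap[z-\ell,z+\ell]|\le Cw_j(\ell/\delta_j)^{2b+2}\qquad\text{for }z\in G_j\setminus B_j,\ \ell\ge\delta_j. \tag{16}$$

By (14), the combs with $i\ge j$ contribute at most $C\rho_j\ell$. A comb with $i<j$ meets the interval only if $\delta_i/\delta_j\le(\ell/\delta_j)^2$, and it then contributes at most $3\rho_i\ell^2/\delta_j$. By (14) again, these $\rho_i$ sum to at most $C\rho_j(\ell/\delta_j)^{2b}$. This proves (16).

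*Step 4: influential observations.* Fix $\mathbf x\in(0,1)^d$ and $\varepsilon>0$. For large $j$ the intervals $W_j=[x_1-R_j,\ x_1-R_{j+1})$ are disjoint and lie in $(0,1)$. With $c_0$ a small constant, consider the event

$$X^1\in W_j\cap(G_j\setminus B_j),\qquad|X^\nu-x_\nu|\le c_0a_{2^j}\quad(2\le\nu\le d). \tag{17}$$

On this event write $z=X^1$. Take $n$ from Lemma 9, with $s=x_1-z$ and $D=2b+3$, and put $k_0=k(s/a_n)\ge cv_j$. Then $K_n(\mathbf X)\ge ck_0$ and $Y\le z+\delta_j<2$.

A response not exceeding $Y$ can only come from a first coordinate in $G\cap[0,z+\delta_j]$. The other coordinates cancel in $\bar m_n$, because $K$ is a product. Using (12), and then (16) on dyadic distances from $z$, we obtain

$$\bar m_n(Y)\le\frac{Ck_0}{a_n}\int_G\Big(1+\frac{|z'-z|}{\delta_j}\Big)^{-D}dz'\le\frac{Ck_0w_j}{a_n}\le C\eta_jk_02^{(\kappa-\theta)j}\phi\big(\eta_jv_j2^{(\kappa-\theta)j}\big).$$

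On the other hand, $u=n^\kappa K_n(\mathbf X)/(\varepsilon ng_n)$ satisfies $ck_02^{(\kappa-\theta)j}\le u\le1$ for large $j$. Since $\eta_j\to0$, it follows for all large $j$ that

$$\bar m_n(Y)<u\phi(u)=q^{\leftarrow}(u).$$

This says that $\xi\in A_n(\varepsilon)$. Thus $T_\varepsilon\ge c2^j$ on the event (17).

*Step 5: summation.* Define two functions of $x_1$:

$$e_j=\frac{|W_j\cap G_j|}{\rho_j|W_j|},\qquad e_j'=\frac{|W_j\cap B_j|}{\rho_j|W_j|}\le e_j .$$

The events (17) are disjoint, and $2^ja_{2^j}^{d-1}\rho_j|W_j|\asymp\pi_j$. Hence $\mathbb ET_\varepsilon=\infty$ for all $\varepsilon$ unless

$$\sum_{j\in\mathcal J}\pi_j(e_j-e_j')<\infty. \tag{18}$$

Since $|W_j|/\delta_j\asymp L_j\to\infty$, we have $e_j\to1$ at every $x_1\in(0,1)$. So wherever (18) holds, the averages

$$\sum_{j\le N}\pi_je_j'\Big/\sum_{j\le N}\pi_j$$

tend to one. By Fubini's theorem and (15), $\int_0^1e_j'\,dx_1\le|B_j|/\rho_j\le\eta$. Fatou's lemma now shows that (18) holds on a set of measure at most $\eta$. □

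**PROOF OF THEOREM 1.** Take $\kappa=0$, so that $\Phi_j(v)=\phi(v2^{-\theta j})$.

Suppose that $k$ has edges of order $\gamma$ and that (4) holds. For $\gamma=0$, Lemma 8 and (7) give $\Sigma(\varepsilon)<\infty$ at once. For $\gamma>0$, group the pairs $(j,l)$ by the integer part $i$ of $(\theta j+\gamma l)/(\theta+\gamma)$. Within a group $\min(j,l)\le i$, and each value of $\min(j,l)$ occurs a bounded number of times. Therefore

$$\Sigma(\varepsilon)\le C\sum_i2^i\phi(C2^{-(\theta+\gamma)i})<\infty .$$

Moreover $tq(t)^{-p}\le\int_0^1q^{-p}$, so $q(t)\ge ct^{1/p}$. Lemma 6(a) applies with $\lambda=\min(\frac12,1-\frac1p)$.

Suppose next that $k$ is of exponential type and that (5) holds. Grouping by $i=j+l$ gives

$$\Sigma(\varepsilon)\le C\sum_i(i+1)\phi(C2^{-\theta i})<\infty.$$

Since (5) implies (2), Lemma 6(b) applies.

Conversely, by (7), failure of (4) in case (i), or of (5) in case (ii), is exactly condition (13). Lemmas 10 and 7 give part (c), and with it the necessity in (a) and (b). □

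**PROOF OF THEOREM 2.** In case (iii), with $\kappa=0$, the series (13) is $\sum j\phi(ce^{-j}2^{-\theta j})$. It diverges by (7). Apply Lemmas 10 and 7. □

**PROOF OF THEOREM 3.** Now $\phi(v)=\min(1,v^{r-1})$, so

$$\Phi_j(v)\le v^{r-1}2^{(r\kappa-(r-1)\theta)j}.$$

For $0<\gamma<\infty$,

$$\sum_l2^{\min(j,l)-\gamma(r-1)l}\le C(j+1)2^{(1-\gamma(r-1))_+\,j}.$$

Thus in all three cases of Lemma 8, $\kappa<\kappa^*$ implies $\Sigma(\varepsilon)<\infty$. Lemma 6(a), with $\lambda=\min(\frac12,1-\frac1r)$, gives sufficiency.

For necessity it is enough to treat $\kappa=\kappa^*$. If the minimum in (6) is attained by the third term, then in case (i) $L_j\Phi_j(cv_j)=c^{r-1}$ for large $j$. Lemmas 10 and 7 apply.

Otherwise let $\xi$ be uniform on $[0,1]^{d+1}$ and let $\mathbf x\in(0,1)^d$. Then $\bar m_n(y)=y$ on $[0,1]$, and for large $n$

$$\mathbb P(T_\varepsilon\ge n)\ge\mathbb P(\xi\in A_n(\varepsilon))\ge ca_n^d\,q^{\leftarrow}(cn^{\kappa-\theta}). \tag{19}$$

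If $\kappa=\theta(r-1)/r$, the right side is of order $1/n$, and Lemma 7 applies. If $\kappa=\theta/2$, consider

$$\sum_{i\le n}K_n(\mathbf X_i)\big(1_{\{Y_i\le1/2\}}-\tfrac12\big).$$

Its terms are independent, bounded and centered, and its variance is of order $n^\theta$. By the central limit theorem, $n^{\theta/2}(m_n(\frac12)-\frac12)$ does not tend to zero even in probability. □

**PROOF OF THEOREM 4.** Take $\kappa=0$. For large $n$ we have $g_n=2a_n$ and

$$\bar m_n(x-a_n+s)=\frac{s^2}{4a_n},\qquad0\le s\le2a_n .$$

Put $t_n=(2\varepsilon na_n)^{-r}$, which is $o(a_n)$ because $r\theta>\beta$. With $b_n=2\sqrt{a_nt_n}\asymp n^{-(\beta+r\theta)/2}$,

$$A_n(\varepsilon)=\{(z,y):|z-x|\le a_n,\ y<x-a_n+b_n\}.$$

The event $\xi\in A_n(\varepsilon)$ forces $|X-x|\le a_n$ and $U<b_n$. Hence

$$\Sigma(\varepsilon)\le C+C\sum_j2^ja_{2^j}b_{2^j},$$

which is finite if $r\theta>2-3\beta$. Lemma 6(a) then gives $\Delta_n\to0$.

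If $r\theta\le2-3\beta$, then $a_n-a_{n+1}=o(b_n)$. The events $\{a_{n+1}<x-X\le a_n,\ U<b_n/2\}$ are disjoint, and for large $n$ the $n$th one implies $T_\varepsilon\ge n$. Its contribution to $\mathbb ET_\varepsilon$ is at least

$$n(a_n-a_{n+1})b_n/2\asymp n^{-(3\beta+r\theta)/2}.$$

These terms have a divergent sum, and Lemma 7 completes the proof. □

**REMARK 2.** For the naive kernel, the whole gap between (2) and (4) is due to the gradual movement of the window. Suppose that $a_n$ is replaced by $a_{2^j}$ throughout $I_j$, which changes it by a bounded factor. Then (11) applies with $J=I_j$ and gives $\Sigma(\varepsilon)\le C\sum_j\phi(C2^{-\theta j})$. The proof of Lemma 6(b) goes through with the $I_j$ as groups, since $K_n$, $g_n$ and $\bar m_n$ are constant on them. So (2) is sufficient. It is also necessary, by (7), (19) and Lemma 7. With these bandwidths the test of Lai and Wellner is exact again.
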